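\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\def\tr{{\rm tr}}
\def\var{{\rm Var}}
\def\cd{\mathop{\rightarrow}\limits^{d}}
\def\one{{\bf 1}}
\def\A{{\bf A}}\def\B{{\bf B}}\def\D{{\bf D}}\def\H{{\bf H}}
\def\I{{\bf I}}\def\K{{\bf K}}\def\N{{\bf N}}\def\P{{\bf P}}
\def\R{{\bf R}}\def\U{{\bf U}}\def\W{{\bf W}}\def\Z{{\bf Z}}
\def\x{{\bf x}}\def\L{{\bf\Lambda}}\def\O{{\bf\Omega}}
\def\G{{\bf\Gamma}}\def\bp{{\bf\Psi}}

\title{\bf Adaptive Spatial-Sign Sphericity Tests\\ for Ultra-High Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sum-type and max-type sphericity tests built from spatial signs centered at the sample spatial median. The existing joint theory requires $p=O(n^2)$, where $p$ is the dimension and $n$ the sample size. We give a closed-form correction that makes the sum-type statistic asymptotically normal, and asymptotically independent of the max-type statistic, with no relation between $n$ and $p$. This holds under the null hypothesis and under all local alternatives, without a sparsity condition. An explicit transformation of the max-type statistic has a Gumbel null limit whenever $\log p=o(n)$, so the Cauchy combination test is valid throughout that range. We also find where the uncorrected limits fail: at $\log p\asymp n^{1/2}$ for the maximum and, unless the radius is asymptotically constant, at $p\asymp n^2$ for the sum.
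\end{abstract}

\section{Introduction}

Tests of sphericity ask whether the scatter matrix of a population is a multiple of the identity. For elliptical data with heavy tails it is natural to base them on spatial signs. If the location is known, the sum-type sign statistic is asymptotically normal however $n$ and $p$ tend to infinity (Paindaveine and Verdebout, 2016). An unknown location is the main obstacle. Zou et al.\ (2014) showed that the spatial median creates a bias, and gave a correction for $p=O(n^2)$. Feng and Liu (2017) pointed out that further bias terms, which are hard to compute, appear when $p/n^2\to\infty$. They turned instead to sum-type rank tests that need no location estimate.

Max-type tests are preferred against sparse alternatives. Their theory for sample correlations goes back to Jiang (2004), and Cai and Jiang (2012) found a phase transition at $\log p\asymp n^{1/2}$. To combine the two types one needs their joint law. For data with independent coordinates, asymptotic independence was proved by Li and Xue (2015) and Heiny and Kleemann (2023), among others. Shi (2026) describes the inclusion--exclusion argument common to many such proofs.

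The closest work is Zhao, Yang, Feng and Wang (2024). They introduced a max-type sign statistic $T_{SM}$ and combined it with the statistic $T_{SS}$ of Zou et al. Their Theorem 2.2 gives a Gumbel limit when $\log^5(p^2n)=o(n)$. Their Theorem 2.5 gives the joint normal--Gumbel null limit when $p=O(n^2)$. Their Theorem 2.6 gives asymptotic independence when $p=O(n^2)$, under local alternatives that leave the diagonal unchanged and affect $o(p^2/\log p)$ entries. The recent account of Feng (2026, Section 3.5.3) retains the restriction $p=O(n^2)$.

We improve these three theorems. First, we remove the effect of the spatial median from each inner product before squaring it. The resulting sum-type statistic is asymptotically normal and asymptotically independent of $T_{SM}$ for \emph{every} growth rate of $p$, and neither the sparsity condition nor the diagonal condition is needed. Second, after a transformation of the maximum, the joint normal--Gumbel limit holds for $\log p=o(n)$. Third, we show that both modifications are needed, by computing the limits of the original statistics at the points where their calibration fails. We assume a mild inverse-moment condition on the radius, and show by an example that it cannot simply be dropped.

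The proof of independence does not count exceedances and needs no limit law for the maximum. We couple a Gaussian matrix with its version conditioned on a rotation-invariant event, using the transportation inequality of Talagrand (1996). Applying such inequalities to conditioned measures is an idea of Marton (1986). Rotation invariance then spreads the coupling error evenly over the $p$ columns. The argument is completed by an anti-concentration bound for quadratic forms, analogous to the bounds of Nazarov (2003) and Chernozhukov et al.\ (2015) for linear forms.

Section 2 defines the procedures and states the results, and Section 3 concludes. All proofs are in the appendix.

\section{Test Procedures}

Let
\[
X_i=\theta+R_i\L^{1/2}u_i,\qquad i=1,\dots,n.
\]
The $u_i$ are i.i.d.\ uniform on the unit sphere of $\mathbb R^p$, and the radii $R_i>0$ are i.i.d.\ and independent of them. The shape matrix $\L$ is positive definite with $\tr(\L)=p$. Put $\bp=\L-\I_p$. We test
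\[
H_0:\L=\I_p\quad\text{versus}\quad H_1:\L\neq\I_p .
\]
Throughout, $n\to\infty$ and $p=p_n\to\infty$. The parameters and the law of $R_1$ may depend on $n$. We use two conditions.
\begin{itemize}
\item[(C1)] $E(R_1^{-1})<\infty$, and for $V=R_1^{-1}/E(R_1^{-1})$ the variables $V^2$ are uniformly integrable in $n$.
\item[(C2)] $\tr(\bp^2)=O(p/n)$.
\end{itemize}
Condition (C1) holds if $E(V^{2+\epsilon})$ is bounded for some $\epsilon>0$. It covers the normal law, fixed finite normal scale mixtures, and every multivariate $t$ law, including the Cauchy. Condition (C2) contains $H_0$. It is the Frobenius-norm condition of Zhao et al.\ (2024), without their other two restrictions on $\bp$. We write $\mu_n=n\,\tr(\bp^2)/(2p)$.

Let $\hat\theta$ minimize $\sum_i\|X_i-t\|$ over $t$. Let $U(x)=x/\|x\|$ with $U(0)=0$, and put
\[
\hat U_i=U(X_i-\hat\theta),\qquad \hat\O=\frac1n\sum_{i=1}^n\hat U_i\hat U_i^T=(\hat\psi_{kl})_{1\le k,l\le p}.
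\]

\subsection{Max-type test procedures}

Define $M\ge0$ by
\[
M^2=\max\left\{\max_{k}\frac{np(p+2)(\hat\psi_{kk}-p^{-1})^2}{2(1-p^{-1})},\ \max_{k<l}np(p+2)\hat\psi_{kl}^2\right\},
\]
and let $\ell_p=2\log\{p(p+1)/2\}-\log\log\{p(p+1)/2\}$. The statistic of Zhao et al.\ is $T_{SM}=M^2-\ell_p$. We replace the square by the rate function of a product of two independent standard normals:
\begin{gather*}
T^*_{SM}=2nJ(M/\sqrt n)-\ell_p,\\
J(x)=\sup_{|s|<1}\left\{sx+\tfrac12\log(1-s^2)\right\}
=\frac12\left\{\sqrt{1+4x^2}-1-\log\frac{1+\sqrt{1+4x^2}}2\right\}.
\end{gather*}
Let $G(y)=\exp(-\pi^{-1/2}e^{-y/2})$.

\begin{theorem}\label{thmax}
Assume $H_0$, (C1) and $\log p=o(n)$. Then $P(T^*_{SM}\le y)\to G(y)$ for every $y$, and
\[
T_{SM}=T^*_{SM}+\{8+o_p(1)\}\frac{\log^2p}{n}.
\]
In particular, within this range $T_{SM}$ has the limit $G$ if and only if $\log p=o(n^{1/2})$.
\end{theorem}

Zhao et al.\ state no condition on the radius. Some condition is needed, even when $p=n$.

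\begin{proposition}\label{prop}
Let $p=n$ and $\L=\I_p$. Let $R_1$ be uniform on $(0,n^{-4})$ with probability $n^{-1/2}/2$, and uniform on $(1,2)$ otherwise. Then $T_{SM}\to\infty$ in probability.
\end{proposition}

\subsection{Sum-type test procedures}

Put
\[
a_i=\frac{\|X_i-\hat\theta\|^{-1}}{\sum_j\|X_j-\hat\theta\|^{-1}},\qquad
\hat m_k=\frac1n\sum_i(na_i)^k,\qquad
\sigma_S^2=\frac{4(p-1)}{n(n-1)(p+2)}.
\]
In this notation the statistic of Zou et al., in the form used by Zhao et al., is
\begin{gather*}
T_{SS}=\sigma_S^{-1}\Big\{\frac p{n(n-1)}\sum_{i\ne j}(\hat U_i^T\hat U_j)^2-1-p\hat\delta\Big\},\\
\hat\delta=n^{-2}(2-2\hat m_2+\hat m_2^2)+n^{-3}(8\hat m_2-6\hat m_2^2+2\hat m_2\hat m_3-2\hat m_3).
\end{gather*}
We use no expansion of the bias. Define
\begin{gather*}
S=\frac{\sum_i(1-2a_i)^{-1}}{1+\sum_ia_i^2(1-2a_i)^{-1}},\qquad
d_i=\frac{1-Sa_i^2}{1-2a_i},\qquad
\hat\gamma_{ij}=Sa_ia_j-a_id_j-a_jd_i,\\
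T^*_{SS}=\sigma_S^{-1}\Big\{\frac p{n(n-1)}\sum_{i\ne j}(\hat U_i^T\hat U_j-\hat\gamma_{ij})^2-1\Big\}.
\end{gather*}
If the vectors $X_i-\theta$ were exactly orthogonal, then $\hat U_i^T\hat U_j$ would equal $\hat\gamma_{ij}$. The correction costs $O(n^2)$ operations. We set $T^*_{SS}=0$ if $\hat\theta$ is a data point or $\max_ia_i\ge1/2$. Under (C1) and (C2) this has probability tending to zero.

\begin{theorem}\label{thsum}
Under (C1) and (C2), with no relation between $n$ and $p$,
\[
T^*_{SS}-\mu_n\cd N(0,1).
\]
\end{theorem}

\subsection{Adaptive test procedures}

Our main result concerns the joint law. Let $\mathcal A$ be the class of closed, possibly unbounded, hyper-rectangles in $\mathbb R^{p(p+1)/2}$. We identify $\hat\O$ with $(\hat\psi_{kl})_{k\le l}$.

\begin{theorem}\label{thmain}
Assume (C1).

(i) Under (C2), with no relation between $n$ and $p$,
\[
\sup_{x\in\mathbb R,\ A\in\mathcal A}\left|P(T^*_{SS}\le x,\ \hat\O\in A)-\Phi(x-\mu_n)P(\hat\O\in A)\right|\to0.
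\]
In particular,
\[
\sup_{x,y}\left|P(T^*_{SS}\le x,\ T_{SM}\le y)-P(T^*_{SS}\le x)P(T_{SM}\le y)\right|\to0,
\]
and the same holds with $T^*_{SM}$ in place of $T_{SM}$.

(ii) Under $H_0$ and $\log p=o(n)$, for all $x$ and $y$,
\[
P(T^*_{SS}\le x,\ T^*_{SM}\le y)\to\Phi(x)G(y).
\]
More generally, $P(\mathcal E,\ T^*_{SM}\le y)-P(\mathcal E)G(y)\to0$ uniformly over all events $\mathcal E$ determined by the inner products $(X_i-\theta)^T(X_j-\theta)$, $1\le i,j\le n$.
\end{theorem}

By the last statement, $T^*_{SM}$ is asymptotically independent of every translation and rotation invariant statistic under $H_0$. Examples are John's statistic, the largest sample eigenvalue, and the rank statistics of Feng and Liu (2017).

Let $p_S=1-\Phi(T^*_{SS})$ and $p_M=1-G(T^*_{SM})$. The Cauchy combination (Liu and Xie, 2020) rejects when
\[
\tfrac12\cot(\pi p_S)+\tfrac12\cot(\pi p_M)>\cot(\pi\alpha).
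\]
The average of two independent standard Cauchy variables is standard Cauchy. So, by part (ii), this test has asymptotic size $\alpha$ whenever $\log p=o(n)$.

Zhao et al.\ use the variant that keeps only the positive parts of the two cotangents. For $\alpha<1/2$ it rejects whenever $\min(p_S,p_M)<\alpha/2$, because $\cot(\pi\alpha/2)\ge2\cot(\pi\alpha)$. Let $\beta_S$ and $\beta_M$ be the rejection probabilities of the two component tests at nominal level $\alpha/2$. By part (i), the power of this variant is at least $\beta_S+\beta_M-\beta_S\beta_M-o(1)$ under every alternative satisfying (C2).

Finally, we describe the original statistic $T_{SS}$.

\begin{theorem}\label{thold}
Assume (C1) and (C2). Suppose that $V^4$ is uniformly integrable, that $E(V^k)\to m_k$ for $k=2,3,4$, and that $p/n^2\to c\in[0,\infty)$. Then
\[
T_{SS}-\mu_n\cd N\left(c\zeta/2,\ 1+2c\,m_2^2(m_2-1)^2\right),
\]
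where $\zeta=2-6m_2+3m_2^2-2m_2^3+2m_3+2m_2m_3-m_4$. Moreover,
\[
\sup_{x\in\mathbb R,\ A\in\mathcal A}\left|P(T_{SS}\le x,\ \hat\O\in A)-P(T_{SS}\le x)P(\hat\O\in A)\right|\to0 .
\]
\end{theorem}

Thus the sparsity and diagonal conditions are unnecessary for the original pair as well. If $m_2=1$, then $m_3=m_4=1$ and $\zeta=0$. If $m_2>1$, as for a multivariate $t$ law, the limit is standard normal only when $c=0$. For such laws, the range $p=O(n^2)$ in Theorem 2.5 of Zhao et al.\ has to be read as $p=o(n^2)$. The failure affects the variance as well as the mean, which is why we correct inside the square.

\section{Conclusion}

Estimating the location by the spatial median need not restrict the dimension. With a closed-form correction, the sum-type sign statistic is asymptotically normal and independent of the max-type statistic for all growth rates of $p$ and all local alternatives. The adaptive test has an explicit calibration for $\log p=o(n)$. We have not determined the marginal law of the maximum beyond that range, nor the weakest possible radial condition. We have also not treated the covariance-based tests for the independent component model, or finite-sample performance.

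\section{Appendix}

\subsection{Preliminary lemmas}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^q}$ for the $L^q$ norm. The diagonal matrix with diagonal $w$ is $\D_w$. Conditions (C1) and (C2) are in force except in the last subsection.

Put $v_i=nR_i^{-1}/\sum_jR_j^{-1}$. By uniform integrability and the weak law for triangular arrays, there are $C_0$ and $\epsilon_n\to0$ such that, with probability tending to one,
\begin{equation}\label{v}
\sum_iv_i=n,\qquad m:=\frac1n\sum_iv_i^2\le C_0,\qquad \max_iv_i\le\epsilon_n\sqrt n .
\end{equation}
We condition on the radii and treat $v$ as an arbitrary deterministic sequence satisfying (\ref{v}). A limit proved for all such sequences is uniform over them, so it can be integrated over the radii. All our statistics are location and scale invariant. We may therefore take
\[
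X_i=x_i/v_i,\qquad x_i=\L^{1/2}u_i .
\]
Let $\x$ and $\hat\U$ be the $n\times p$ matrices with rows $x_i^T$ and $\hat U_i^T$. Write
\[
\x\x^T=\D_r+p^{-1/2}\W,\qquad r_i=\|x_i\|^2,
\]
so that $W_{ii}=0$ and $W_{ij}=\sqrt p\,u_i^T\L u_j$ for $i\neq j$. Define
\[
F=\frac1{2n}\sum_{i\ne j}\{p(u_i^Tu_j)^2-1\}.
\]
Paindaveine and Verdebout (2016) proved that $F\cd N(0,1)$ whenever $n,p\to\infty$.

For fixed $q\ge2$ and deterministic $\A$ we use the standard bounds
\begin{equation}\label{sph}
\big\|\,\|\A u_1\|\,\big\|_{L^q}\le \frac{C_q\|\A\|_F}{\sqrt p},\quad
\|u_1^T\A u_2\|_{L^q}\le \frac{C_q\|\A\|_F}p,\quad
\var(u_1^T\A u_1)\le\frac{2\|\A\|_F^2}{p^2}.
\end{equation}
Put $\tau=\tr(\bp^2)/p=O(1/n)$. Since $\L^2-\I=2\bp+\bp^2$, we have $\|\L^2-\I\|_F^2\le8p\tau+2p^2\tau^2$. Hence
\begin{equation}\label{lam}
\var(u_1^T\L^2u_1)=O\{(np)^{-1}+n^{-2}\},\qquad \tr(\L^4)=o(p^2).
\end{equation}

\begin{lemma}\label{lmom}
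Let $\alpha,\beta\in\{\one,v\}$ and $s_i=\sum_jW_{ij}^2$.
\begin{itemize}
\item[(a)] $\|r-\one\|$ and $\sum_i(r_i-1)$ are $O_p(p^{-1/2})$.
\item[(b)] $\|\sum_i\alpha_i\beta_ix_ix_i^T\|=o_p(n)$, and $\|\x\|^2=O_p(\sqrt n+n/\sqrt p)$.
\item[(c)] For $\A=\D_\alpha\W\D_\beta$, each of $\|\A\|_F$, $\|\A\one\|$ and $\one^T\A\one$ is $O_p(n)$.
\item[(d)] $\sum_{i,j}W_{ij}^4=O_p(n^2)$, $\|s-n\one\|=O_p(n)$, and $\alpha^T\W^2\one=n^2+o_p(n^2)$.
\item[(e)] $\|\W\|_F^2=n(n-1)+2n(F+\mu_n)+o_p(n)$.
\end{itemize}
\end{lemma}

\noindent{\it Proof.} We have $Er_i=1$ and $\var(r_i)\le2\tau/p$, which gives (a). Also $EW_{12}^2=1+\tau$ and $EW_{12}^4\le C$. For $c_i\ge0$,
\[
E\Big\|\sum_ic_ix_ix_i^T\Big\|_F^2\le C\sum_ic_i^2+\frac Cp\Big(\sum_ic_i\Big)^2,
\]
and (b) follows from (\ref{v}). By the symmetries $u_i\mapsto-u_i$, the $W_{ij}$ with $i<j$ are centered and uncorrelated. Taking second moments gives (c).

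The first claim of (d) is immediate. Since $E(W_{ij}^2\mid u_i)=u_i^T\L^2u_i$ for $j\ne i$, (\ref{lam}) gives $Es_i=n+O(1)$ and $\var(s_i)=O(n)$. This proves the second claim, and it shows that $\alpha^Ts=n^2+O_p(n^{3/2})$. By the same symmetries, the entries $(\W^2)_{ij}$ with $i<j$ are centered and uncorrelated. Their second moments are at most $Cn+n^2\tr(\L^4)/p^2=o(n^2)$. So $\sum_{i\ne j}\alpha_i(\W^2)_{ij}=o_p(n^2)$, which completes (d).

For (e), consider the symmetric kernel
\[
h(u_1,u_2)=W_{12}^2-p(u_1^Tu_2)^2=p\,(u_1^T\bp u_2)\{u_1^T(\L+\I)u_2\}.
\]
Its mean is $\tau$, and $E(h\mid u_1)=u_1^T\L^2u_1-1$. By (\ref{sph}) and the Cauchy--Schwarz inequality, $Eh^2=O(\tau)$. The variance formula for $U$-statistics and (\ref{lam}) give $\var\{\sum_{i\ne j}h(u_i,u_j)\}=O(n^2/p+n)=o(n^2)$. Finally, $n(n-1)\tau=2n\mu_n+O(1)$. \hfill$\Box$

\begin{lemma}\label{lmed}
Let $\rho_i=\|x_i-v_i\hat\theta\|^{-1}$, $\P=\I_n-a\one^T$ and $\K=\P\D_\rho$. Then $\|\hat\theta\|=O_p(n^{-1/2})$, $\|\rho-\one\|=o_p(1)$ and $\|\K-\I_n\|_F=O_p(1)$. With probability tending to one, $\hat\U=\K\x$.
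\end{lemma}

\noindent{\it Proof.} Let $L(t)=\sum_i\|x_i/v_i-t\|$ and $\mathcal B=\{t:\|t\|\le1/(4\max_iv_i)\}$. By Lemma \ref{lmom}(a), with probability tending to one, $\|x_i-v_it\|\in[1/2,2]$ for all $i$ and all $t\in\mathcal B$. For such $t$ and every unit vector $e$,
\[
e^T\nabla^2L(t)e=\sum_i\frac{v_i[1-\{e^TU(x_i-v_it)\}^2]}{\|x_i-v_it\|}
\ge\frac12\sum_iv_i\Big\{\frac12-8(e^Tx_i)^2\Big\}.
\]
By Lemma \ref{lmom}(b), with probability tending to one,
\begin{equation}\label{hess}
\nabla^2L\succeq(n/8)\I_p\quad\text{on }\mathcal B.
\end{equation}
Now $E\|\nabla L(0)\|^2=n$, and the radius of $\mathcal B$ is of larger order than $n^{-1/2}$. Since $L$ is convex, its minimizer is therefore unique and interior to $\mathcal B$ with probability tending to one. It satisfies $\|\hat\theta\|\le8\|\nabla L(0)\|/n$. Next,
\begin{equation}\label{rho}
\rho_i^{-2}-1=(r_i-1)-2v_ix_i^T\hat\theta+v_i^2\|\hat\theta\|^2.
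\end{equation}
As vectors indexed by $i$, all three terms have norm $o_p(1)$, by Lemma \ref{lmom}(a,b) and $\sum_iv_i^4=o(n^2)$. So $\|\rho-\one\|=o_p(1)$. Since $a_i=\rho_iv_i/\sum_j\rho_jv_j$, we get
\begin{equation}\label{a}
\max_i|na_i/v_i-1|=o_p(1),\qquad n\|a\|^2=m+o_p(1),\qquad\max_ia_i=o_p(n^{-1/2}).
\end{equation}
Thus $\|\K-\I_n\|_F\le\|\rho-\one\|+\|a\|\|\rho\|=O_p(1)$. Finally, $\sum_i\hat U_i=0$ means that $\hat\theta=\sum_j\rho_jx_j/\sum_j\rho_jv_j$. Hence $\hat U_i=\rho_ix_i-a_i\sum_j\rho_jx_j$. \hfill$\Box$

\medskip
Put $b=\D_\rho a$ and $\varepsilon_i=\rho_i^2-1$. Then
\begin{equation}\label{KK}
\K^T\K=\D_\rho^2+\N,\qquad \N=\|a\|^2\rho\rho^T-b\rho^T-\rho b^T.
\end{equation}
Here $\|\varepsilon\|=o_p(1)$, and $nb$ equals $\D_v(\one+\varepsilon)$ times a scalar $1+o_p(1)$. Lemma \ref{lmom}(c) therefore gives
\begin{equation}\label{Wb}
\begin{gathered}
\|\W\rho-\W\one\|+\|n\W b-\W v\|=o_p(n),\qquad\|\D_v\W\rho\|=O_p(n),\\
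(\rho^T\W\rho,\ n\rho^T\W b,\ n^2b^T\W b)=(\one^T\W\one,\ \one^T\W v,\ v^T\W v)+o_p(n)=O_p(n).
\end{gathered}
\end{equation}

We next approximate the entries of $\hat\O$ by Gaussian quadratic forms. Write $u_i=Z_i/\|Z_i\|$, where the $Z_i^T$ are the rows of an $n\times p$ standard Gaussian matrix $\Z$. Let $\lambda_k$ be the $k$th column of $\L^{1/2}$ divided by $\sqrt{\Lambda_{kk}}$, which is a unit vector. Put $y_k=\Z\lambda_k$ and $\tilde y_k=(\sqrt p\,u_i^T\lambda_k)_{i\le n}$. When $\hat\U=\K\x$,
\[
\hat f_{kl}:=\frac{\sqrt n\,p\,\hat\psi_{kl}}{\sqrt{\Lambda_{kk}\Lambda_{ll}}}=n^{-1/2}\tilde y_k^T\K^T\K\tilde y_l .
\]
We write $\xi_n\prec c_n$ if $\xi_n=O_p(p^\epsilon c_n)$ for every $\epsilon>0$. Suppose that each of at most $p^2$ variables has $L^q$ norm at most $C_qc_n$ for every $q$. Then their largest absolute value has expectation at most $C_qp^{2/q}c_n$, and so is $\prec c_n$. For independent centered $\xi_i$ we also use the Marcinkiewicz--Zygmund bound $\|\sum_i\xi_i\|_{L^q}^2\le C_q\sum_i\|\xi_i\|_{L^q}^2$.

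\begin{lemma}\label{lred}
There is a positive semidefinite $n\times n$ matrix $\H$, depending only on $n$, $p$ and $v$, with $\tr(\H)=n$ and $\|\H-\I_n\|_F=O(1)$, such that $f_{kl}=n^{-1/2}y_k^T\H y_l$ satisfies
\[
\max_{k,l}|\hat f_{kl}-f_{kl}|\prec p^{-1/16}.
\]
\end{lemma}

\noindent{\it Proof.} All bounds below are uniform in $k$ and $l$. By (\ref{sph}), the coordinates $\tilde y_{ki}$ have bounded moments of each order. Hence, for $\alpha\in\{\one,v\}$,
\begin{equation}\label{y}
|\alpha^T\tilde y_k|\prec\sqrt n,\qquad\|\D_\alpha\tilde y_k\|^2\prec n,\qquad\sum_i\alpha_i^2\tilde y_{ki}^2\tilde y_{li}^2\prec n.
\end{equation}

{\it Case $p\le n^4$.} Take $\H=\I_n$. By (\ref{y}), $\|\rho-\one\|=o_p(1)$ and the form of $b$, both $|\rho^T\tilde y_k|$ and $n|b^T\tilde y_k|$ are $\prec\sqrt n$. So $|\tilde y_k^T\N\tilde y_l|\prec1$. By (\ref{rho}), (\ref{y}), the Cauchy--Schwarz inequality and Lemma \ref{lmom}(a,b),
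\[
\sum_i|\varepsilon_i\tilde y_{ki}\tilde y_{li}|
\prec\sqrt n\,(\|r-\one\|+\|\x\|\|\hat\theta\|)+n\|\hat\theta\|^2
\prec\sqrt n\,(n^{-1/4}+p^{-1/4}).
\]
Lastly,
\[
\tilde y_k^T\tilde y_l-y_k^Ty_l=\sum_i(1-\|Z_i\|^2/p)\,\tilde y_{ki}\tilde y_{li}.
\]
The summands are independent, and they are centered because $\|Z_i\|$ is independent of $u_i$. Their $L^q$ norms are $O(p^{-1/2})$, so the sum is $\prec\sqrt{n/p}$. By (\ref{KK}), $|\hat f_{kl}-f_{kl}|\prec n^{-1/4}+p^{-1/4}\le2p^{-1/16}$.

{\it Case $p>n^4$.} Lemma \ref{lmom}(a,c) gives $\omega:=\|\x\x^T-\I_n\|_F=O_p(n/\sqrt p)=o_p(1)$. The matrix $\x_0=(\x\x^T)^{-1/2}\x$ has orthonormal rows $x_{0i}^T$, and $\|\x-\x_0\|_F\le\omega$.

The proof of Lemma \ref{lmed} applies deterministically to the points $x_{0i}/v_i$. Indeed, $\|x_{0i}\|=1$, $\|\sum_ix_{0i}\|=\sqrt n$, and $\|\sum_iv_i^jx_{0i}x_{0i}^T\|=\max_iv_i^j=o(n)$ for $j=1,2$. Call the resulting quantities $\hat\theta_0\in\mathcal B$, $\rho_0$, $a_0$ and $\K_0$. Any two orthonormal $n$-tuples differ by an orthogonal map, so $\K_0$ depends only on $v$. Take $\H=\K_0^T\K_0$. Then $\|\H-\I_n\|_F=O(1)$. Also $\tr(\H)=\|\K_0\x_0\|_F^2=n$, because the rows of $\K_0\x_0$ are unit vectors.

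The map $U$ is Lipschitz on $\{\|x\|\ge1/2\}$, and $\sum_iU(x_{0i}-v_i\hat\theta_0)=0$. So, with probability tending to one, $\|\nabla L(\hat\theta_0)\|\le C\sqrt n\,\omega$, and (\ref{hess}) gives $\|\hat\theta-\hat\theta_0\|\le C\omega/\sqrt n$. It follows in turn that
\[
\|\rho-\rho_0\|\le C\omega,\qquad|a_i-a_{0i}|\le C\omega v_i/n,\qquad\|\K-\K_0\|\le C\omega.
\]
Moreover $\tilde y_k=\D_wy_k$, where $w_i=\sqrt p/\|Z_i\|$ and $\|\D_w-\I_n\|=O_p(\sqrt{n/p})$. Hence $\|\D_w\K^T\K\D_w-\H\|=O_p(n/\sqrt p)$. Since $\|y_k\|^2\prec n$, we obtain $|\hat f_{kl}-f_{kl}|\prec n^{3/2}p^{-1/2}\le p^{-1/8}$. \hfill$\Box$

\medskip
Let $f=(f_{kl})_{k\le l}$. For $A=\prod[\underline A_{kl},\overline A_{kl}]\in\mathcal A$ and real $\delta$, put $A^\delta=\prod[\underline A_{kl}-\delta,\overline A_{kl}+\delta]$.

\begin{lemma}\label{lgauss}
(a) If $\delta=p^{-c}$ with fixed $c>0$, then $\sup_{A\in\mathcal A}P(f\in A^\delta\setminus A^{-\delta})\to0$.

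(b) Uniformly over $A\in\mathcal A$ and events $\mathcal E\in\sigma(\Z\Z^T)$,
\[
P(\mathcal E,\ f\in A)-P(\mathcal E)P(f\in A)\to0.
\]
\end{lemma}

\noindent{\it Proof.} (a) We may assume that $A$ has a finite endpoint. Let $g_1,g_2,\dots$ be the distinct polynomials in $\Z$ among the $f_{kl}-\overline A_{kl}$ and $\underline A_{kl}-f_{kl}$ with finite endpoints. Put $g=\max_jg_j$. It suffices to bound $P(|g|\le\delta)$.

For $\beta>0$ let $\bar g=\beta^{-1}\log\sum_je^{\beta g_j}$ and $\pi_j=e^{\beta(g_j-\bar g)}$. Then $\nabla\bar g=\sum_j\pi_j\nabla g_j$, and the Laplacian satisfies
\[
\Delta\bar g=\sum_j\pi_j\Delta g_j+\beta\Big(\sum_j\pi_j\|\nabla g_j\|_F^2-\|\nabla\bar g\|_F^2\Big)\ge\sum_j\pi_j\Delta g_j.
\]
Choose a smooth nondecreasing $\phi:\mathbb R\to[0,1]$ with bounded derivative and with $\phi'\ge1/(4\delta)$ on $[-\delta,\delta]$. As $f_{kl}$ is a quadratic form, $\langle\Z,\nabla f_{kl}\rangle-\Delta f_{kl}=2(f_{kl}-Ef_{kl})$. Gaussian integration by parts gives
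\[
E\{\phi'(\bar g)\|\nabla\bar g\|_F^2\}
=E[\phi(\bar g)\{\langle\Z,\nabla\bar g\rangle-\Delta\bar g\}]
\le2E\max_{k,l}|f_{kl}-Ef_{kl}|=O(p^{c/4}).
\]
For the last bound, diagonalize $\H$. Then $f_{kl}-Ef_{kl}$ is $n^{-1/2}$ times a sum of $n$ independent centered variables with bounded moments. Distinct polynomials tie with probability zero. Letting $\beta\to\infty$ and using Fatou's lemma, we get
\begin{equation}\label{ac}
E\Big\{I(|g|\le\delta)\min_{k,l}\|\nabla f_{kl}\|_F^2\Big\}=O(\delta p^{c/4}).
\end{equation}

Now $\nabla f_{kl}=n^{-1/2}\H\Z(\lambda_k\lambda_l^T+\lambda_l\lambda_k^T)$. The matrix in parentheses has a unit eigenvector $e$ whose eigenvalue has modulus $1+|\lambda_k^T\lambda_l|\ge1$. For large $n$, at least $\nu=\lceil n/2\rceil$ eigenvalues of $\H$ exceed $1/2$. So $\|\nabla f_{kl}\|_F^2\ge\|\H\Z e\|^2/n$, and the right side is stochastically larger than $\chi^2_\nu/(8\nu)$. The Chernoff bound $P(\chi_\nu^2\le\nu t)\le(3t)^{\nu/2}$, valid for $0<t<1$, yields
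\[
P\Big(\min_{k,l}\|\nabla f_{kl}\|_F^2\le p^{-c/2}\Big)\le p^2(24p^{-c/2})^{\nu/2}\to0.
\]
Together with (\ref{ac}), this gives $P(|g|\le\delta)\le o(1)+O(p^{-c/4})$, uniformly in $A$.

(b) Take any sequence of pairs $(A,\mathcal E)$. We may assume $P(\mathcal E)\ge1/p$, since otherwise the difference is at most $1/p$. Talagrand's (1996) inequality says that any law $Q$ on a Euclidean space can be coupled with the standard Gaussian law so that the mean squared distance is at most twice the relative entropy of $Q$ with respect to that law. The law of $\Z$ given $\mathcal E$ has relative entropy $-\log P(\mathcal E)$. So there is a coupling $(\Z,\Z')$ in which $\Z'$ has this conditional law and
\[
E\|\Z'-\Z\|_F^2\le2\log p.
\]

Both marginal laws are invariant under right multiplication by orthogonal matrices. We may thus replace the pair by $(\Z{\bf O},\Z'{\bf O})$, where ${\bf O}$ is an independent Haar orthogonal matrix. Let $y_k,f$ and $y_k',f'$ be computed from these two matrices. Each ${\bf O}\lambda_k$ is uniform on the sphere. Applying (\ref{sph}) conditionally on $(\Z,\Z')$ gives
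\[
\max_k\|y_k'-y_k\|=\max_k\|(\Z'-\Z){\bf O}\lambda_k\|\prec p^{-1/2}.
\]
Since $\max_k\|y_k\|\prec\sqrt n$ and $\|\H\|=O(1)$, it follows that $\max_{k,l}|f'_{kl}-f_{kl}|\prec p^{-1/2}$. With $\delta=p^{-1/4}$,
\[
P(f\in A^{-\delta})-o(1)\le P(f'\in A)\le P(f\in A^\delta)+o(1).
\]
The middle term equals $P(f\in A\mid\mathcal E)$, so (a) finishes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{thmax}}

We use exponential tilting as in Bahadur and Ranga Rao (1960), followed by Poisson approximation as in Jiang (2004). Under $H_0$ the $y_k$ are i.i.d.\ $N(0,\I_n)$. The eigenvalues $h_i\ge0$ of $\H$ satisfy $\sum_i(h_i-1)=0$ and $\sum_i(h_i-1)^2=O(1)$. We first show that, if $t\to\infty$ and $t=o(\sqrt n)$,
\begin{equation}\label{tail}
P(f_{12}>t)=\frac{1+o(1)}{t\sqrt{2\pi}}\exp\{-nJ(t/\sqrt n)\}.
\end{equation}
The variable $Y=\sqrt nf_{12}$ has the law of $\sum_ih_i\xi_i\xi_i'$, with independent standard normal $\xi_i,\xi_i'$. Its cumulant generating function is $\kappa(s)=-\frac12\sum_i\log(1-s^2h_i^2)$. Choose $s\in(0,1)$ with $s/(1-s^2)=t/\sqrt n$, so that $s\sim t/\sqrt n\to0$. Second-order Taylor expansion in $h_i$ around $1$ gives
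\[
\kappa(s)=-\tfrac n2\log(1-s^2)+O(s^2),\qquad\kappa'(s)=t\sqrt n+O(s),\qquad\sigma^2:=\kappa''(s)\sim n.
\]
Let $E_s$ denote expectation under the law tilted by $e^{sY-\kappa(s)}$. Then
\[
P(Y>t\sqrt n)=e^{-nJ(t/\sqrt n)+o(1)}E_s\{e^{-s(Y-t\sqrt n)}I(Y>t\sqrt n)\}.
\]
Under the tilted law the summands are independent with bounded third moments. By the Berry--Esseen theorem, $Y-t\sqrt n$ is within Kolmogorov distance $O(n^{-1/2})$ of $N(0,\sigma^2)$. The function $e^{-sz}I(z>0)$ has total variation $2$. So the last expectation is $e^{s^2\sigma^2/2}\{1-\Phi(s\sigma)\}+O(n^{-1/2})$. Since $s\sigma\sim t=o(\sqrt n)$, this proves (\ref{tail}).

Fix $y$ and let $t>0$ solve $2nJ(t/\sqrt n)=\ell_p+y$. We have $J(x)=x^2/2-x^4/4+O(x^6)$ as $x\to0$, so $t^2\sim4\log p$. By (\ref{tail}),
\[
\lambda:=\binom p2P(|f_{12}|>t)\to\pi^{-1/2}e^{-y/2}.
\]
Let $M_0=\max_{k<l}|f_{kl}|$. The event $\{|f_{kl}|>t\}$ is independent of the family of all such events whose index pairs are disjoint from $\{k,l\}$. The Chen--Stein bound (Arratia et al., 1989, Theorem 1) therefore gives
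\[
|P(M_0\le t)-e^{-\lambda}|\le p^3\left\{P(|f_{12}|>t)^2+P(|f_{12}|>t,\ |f_{13}|>t)\right\}.
\]
The first term in braces is $O(p^{-4})$. The second is at most
\[
4P(f_{12}+f_{13}>2t)=4P(f_{12}>\sqrt2\,t)=p^{-4+o(1)}.
\]
Hence $P\{2nJ(M_0/\sqrt n)-\ell_p\le y\}\to G(y)$, and $M_0^2=\{4+o_p(1)\}\log p$.

For the diagonal entries, Lemma 1 of Laurent and Massart (2000) states that
\[
P\left(|y_k^T\H y_k-n|\ge2\|\H\|_F\sqrt z+2\|\H\|z\right)\le2e^{-z},\qquad z>0.
\]
Taking $z=\frac32\log p$ shows that $\max_k(f_{kk}-\sqrt n)^2/2\le\{3+o_p(1)\}\log p$. Now
\[
M^2=\max\left\{\frac{p+2}{2(p-1)}\max_k(\hat f_{kk}-\sqrt n)^2,\ \frac{p+2}p\max_{k<l}\hat f_{kl}^2\right\},
\]
so Lemma \ref{lred} gives $M=M_0+O_p(p^{-1/17})$. Since $0\le J'(x)\le x$ for $x\ge0$, we have $2nJ(M/\sqrt n)-2nJ(M_0/\sqrt n)=o_p(1)$. This proves the Gumbel limit, conditionally on the radii and hence unconditionally. Finally, the expansion of $J$ gives
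\[
T_{SM}-T^*_{SM}=\{1+o_p(1)\}\frac{M^4}{2n}=\{8+o_p(1)\}\frac{\log^2p}n .
\]
\hfill$\Box$

\subsection{Proof of Theorem \ref{thsum}}

It suffices to prove that
\begin{equation}\label{exp}
T^*_{SS}=F+\mu_n+o_p(1).
\end{equation}

{\it Step 1: an exact identity.} For any $w\in\mathbb R^n$,
\[
\P\D_w\P^T=\D_w+\R(w),\qquad\R(w)=(\one^Tw)aa^T-aw^T-wa^T.
\]
By (\ref{a}),
\[
\|\R(w)\|_F\le(\sqrt n\|a\|^2+2\|a\|)\|w\|=O_p(n^{-1/2})\|w\|.
\]
The definitions give $\one^Td=S$. So $\hat\G=\P\D_d\P^T$ has unit diagonal and off-diagonal entries $\hat\gamma_{ij}$. Hence $\B=\sqrt p\,(\hat\U\hat\U^T-\hat\G)$ has zero diagonal, and
\begin{equation}\label{TB}
T^*_{SS}=\frac{\|\B\|_F^2-n(n-1)}{n(n-1)\sigma_S},\qquad n(n-1)\sigma_S\sim2n.
\end{equation}
By Lemma \ref{lmed}, with $\eta_i=\sqrt p\,(d_i-\rho_i^2r_i)$,
\begin{equation}\label{B}
\B=\K\W\K^T-\P\D_\eta\P^T .
\end{equation}
The $i$th diagonal entry of $\K\W\K^T$ is $-2a_i\rho_i(\W\rho)_i+a_i^2\rho^T\W\rho$. By (\ref{a}) and (\ref{Wb}), these entries form a vector of norm $O_p(1)$. Comparing diagonals in (\ref{B}) gives $\|\eta\|\le O_p(1)+O_p(n^{-1/2})\|\eta\|$. So $\|\eta\|=O_p(1)$, whatever the size of $p$.

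The off-diagonal parts of $\B$ and $\K\W\K^T$ thus differ by at most $\|\R(\eta)\|_F=O_p(n^{-1/2})$ in Frobenius norm. Since $\|\K\W\K^T\|_F=O_p(n)$,
\begin{equation}\label{B2}
\|\B\|_F^2=\|\K\W\K^T\|_F^2+O_p(\sqrt n).
\end{equation}

{\it Step 2: the sum of the $\varepsilon_i$.} The rows of $\hat\U$ are unit vectors, so (\ref{KK}) gives
\[
n=\tr(\K^T\K\x\x^T)=\sum_i(1+\varepsilon_i)r_i+\tr(\N\D_r)+p^{-1/2}\tr(\N\W).
\]
By Lemma \ref{lmom}(a), the first term is $n+\sum_i\varepsilon_i+o_p(1)$. The second is
\[
\|a\|^2\sum_i\rho_i^2r_i-2\sum_ia_i\rho_i^2r_i=m-2+o_p(1).
\]
The third is $O_p(p^{-1/2})$ by (\ref{Wb}). Therefore $\sum_i\varepsilon_i=2-m+o_p(1)$.

{\it Step 3: cancellation.} By (\ref{KK}),
\[
\|\K\W\K^T\|_F^2=\sum_{i,j}\rho_i^2\rho_j^2W_{ij}^2+2\tr(\N\W\D_\rho^2\W)+\tr\{(\N\W)^2\}.
\]
By Lemma \ref{lmom}(d), the Cauchy--Schwarz inequality and Step 2, the first term equals
\[
\|\W\|_F^2+2\varepsilon^Ts+\sum_{i,j}\varepsilon_i\varepsilon_jW_{ij}^2=\|\W\|_F^2+2n(2-m)+o_p(n).
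\]
By (\ref{a}), (\ref{Wb}) and Lemma \ref{lmom}(c,d),
\[
\tr(\N\W\D_\rho^2\W)=\|a\|^2(\W\rho)^T\D_\rho^2\W\rho-2(\W\rho)^T\D_\rho^2\W b=n(m-2)+o_p(n).
\]
The last term is a fixed polynomial in $n\|a\|^2$, $\rho^T\W\rho/n$, $\rho^T\W b$ and $nb^T\W b$, so it is $O_p(1)$. The terms involving $m$ cancel, and $\|\K\W\K^T\|_F^2=\|\W\|_F^2+o_p(n)$. Now (\ref{TB}), (\ref{B2}) and Lemma \ref{lmom}(e) give (\ref{exp}). \hfill$\Box$

\subsection{Proof of Theorem \ref{thmain}}

Work conditionally on the radii. For $A\in\mathcal A$ we have $\{\hat\O\in A\}=\{\hat f\in A'\}$ for a rescaled rectangle $A'$. Apply Lemma \ref{lred} and Lemma \ref{lgauss}(a) with $\delta=p^{-1/17}$. They show that this event differs from $\{f\in A'\}$ by an event of probability $o(1)$, uniformly in $A$. Lemma \ref{lgauss}(b) then gives
\begin{equation}\label{ind}
\sup_{A\in\mathcal A,\ \mathcal E\in\sigma(\Z\Z^T)}\left|P(\mathcal E,\ \hat\O\in A)-P(\mathcal E)P(\hat\O\in A)\right|\to0.
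\end{equation}

By (\ref{exp}) and $F\cd N(0,1)$, the events $\{T^*_{SS}\le x\}$ and $\{F+\mu_n\le x\}$ differ by an event of probability $o(1)$, uniformly in $x$. The second event belongs to $\sigma(\Z\Z^T)$. So (\ref{ind}) proves the first claim of (i) conditionally on the radii. The factor $\Phi(x-\mu_n)$ does not depend on the radii, so the claim survives integration over them. The remaining claims of (i) follow because $\{T_{SM}\le y\}$ and $\{T^*_{SM}\le y\}$ are either empty or of the form $\{\hat\O\in A\}$.

Under $H_0$ and given the radii, every event $\mathcal E$ in (ii) belongs to $\sigma(\Z\Z^T)$. The proof of Theorem \ref{thmax} shows that the conditional probability of $\{T^*_{SM}\le y\}$ tends to $G(y)$. Apply (\ref{ind}) and integrate over the radii to obtain the second claim of (ii). The first follows from (i) and Theorem \ref{thmax}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thold}}

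By uniform integrability we may add to (\ref{v}) that $n^{-1}\sum_iv_i^k\to m_k$ for $k=2,3,4$. Then $\hat m_k=m_k+o_p(1)$ by (\ref{a}). Expanding the square gives
\begin{equation}\label{diff}
n(n-1)\sigma_S(T_{SS}-T^*_{SS})=2\sqrt p\,\tr(\B\hat\G)+p\Big\{\sum_{i\ne j}\hat\gamma_{ij}^2-n(n-1)\hat\delta\Big\}.
\end{equation}

{\it The bias term.} We have $\|a\|^2=\hat m_2/n$ and $d_i-1=(2a_i-Sa_i^2)/(1-2a_i)$. The definition of $S$ and these identities give
\begin{gather*}
S=n+2-m_2+o_p(1),\qquad n(a^Td-1)=2m_2-m_3+o_p(1),\\
n\|d-\one\|^2=4m_2-4m_3+m_4+o_p(1),\qquad\|d\|^2=n+2(2-m_2)+o_p(1).
\end{gather*}
The diagonal of $\R(d)$ is $\one-d$. Therefore
\begin{align*}
\sum_{i\ne j}\hat\gamma_{ij}^2&=S^2\|a\|^4-4S\|a\|^2a^Td+2\|a\|^2\|d\|^2+2(a^Td)^2-\|d-\one\|^2\\
&=2-2\hat m_2+\hat m_2^2+n^{-1}\{4m_2-4m_2^2-2m_2^3+4m_2m_3-m_4+o_p(1)\},\\
n(n-1)\hat\delta&=2-2\hat m_2+\hat m_2^2+n^{-1}\{-2+10m_2-7m_2^2+2m_2m_3-2m_3+o_p(1)\}.
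\end{align*}
The difference is $\{\zeta+o_p(1)\}/n$.

{\it The cross term.} Since $\P^T\one=0$, we have $\B\one=0$. As $\B$ has zero diagonal,
\[
\tr(\B\hat\G)=Sa^T\B a-2a^T\B(d-\one).
\]
Since $\K^Ta=b-\|a\|^2\rho$, (\ref{Wb}) and (\ref{B}) give $\|\B a\|=O_p(1)$. So the second term is $O_p(n^{-1/2})$. By (\ref{a}) and $\|\eta\|=O_p(1)$,
\[
a^T\P\D_\eta\P^Ta=\sum_i\eta_i(a_i-\|a\|^2)^2=o_p(1/n).
\]
Using (\ref{Wb}) once more, we get $\tr(\B\hat\G)=n^{-1}z^T\W z+o_p(1)$, where $z=v-m\one$.

Let $\W_0$ be $\W$ with $\L$ replaced by $\I_p$. Then $E\{z^T(\W-\W_0)z\}^2\le2\tau\|z\|^4=O(n)$. So (\ref{exp}) and (\ref{diff}) yield
\[
T_{SS}=F+\sqrt c\,\xi+\mu_n+c\zeta/2+o_p(1),\qquad\xi=n^{-1}z^T\W_0z.
\]

{\it The joint limit.} Multiply the $u_i$ by independent random signs $e_i$. This leaves $F$ unchanged. Hence $(F,\xi)$ has the law of $(F,e^T\A e)$, where $\A=n^{-1}\D_z\W_0\D_z$. The entries of $\W_0$ above the diagonal are pairwise independent, $\|z\|^2=nm(m-1)$, and $\sum_iz_i^4=O(n)$. By Chebyshev's inequality, $\|\A\|_F^2\to m_2^2(m_2-1)^2$ in probability. Separating cycles of four distinct indices from the other cycles gives
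\[
E\,\tr(\A^4)\le n^{-4}\Big(\|z\|^8/p+C\|z\|^4\sum_iz_i^4\Big)\to0 .
\]
For symmetric matrices with zero diagonal, $\|\A\|\to0$ and $\|\A\|_F^2\to\sigma^2$ imply $e^T\A e\cd N(0,2\sigma^2)$ (de Jong, 1987; the case $\sigma=0$ is trivial). Apply this conditionally on the $u_i$. We find that $F$ and $\xi$ converge jointly to independent centered normal variables, with variances $1$ and $2m_2^2(m_2-1)^2$. This proves the limit law.

Finally, $F+\sqrt c\,\xi$ is a function of $\Z\Z^T$ given the radii, and its limit does not depend on them. Independence follows from (\ref{ind}) as in the previous proof. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop}}

Take $\theta=0$. The number of radii below $n^{-4}$ is $n_0=\{1/2+o_p(1)\}\sqrt n$. Let $\sum'$ run over the other observations, and put $L_1(t)=\sum'\|X_i-t\|$. The computation in Lemma \ref{lmed} shows that, with probability tending to one,
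\[
(n/8)\I_p\preceq\nabla^2L_1(t)\preceq2n\I_p\quad\text{for }\|t\|\le1/4.
\]
Also $\|\nabla L_1(0)\|=\{1+o_p(1)\}\sqrt n$. The rest of the objective is convex and $n_0$-Lipschitz. Hence $\|\hat\theta\|=O_p(n^{-1/2})$ and $\|\nabla L_1(\hat\theta)\|\le n_0$. The latter bound forces $\|\hat\theta\|\ge\{1/4+o_p(1)\}n^{-1/2}$.

The signs of all $n_0$ small observations are therefore within $O_p(n^{-3})$ of $e=-U(\hat\theta)$. By equivariance, $e$ is uniform on the sphere given $\hat\theta\ne0$. So $\max_kpe_k^2=\{2+o_p(1)\}\log p$. At the maximizing $k$, the small observations contribute $\{1+o_p(1)\}\sqrt n\log p$ to $np\hat\psi_{kk}$. The others contribute at least
\[
\frac{p\sum'(u_{ik}-\hat\theta_k/R_i)^2}{(1+\|\hat\theta\|)^2}
\ge\frac{p\sum'u_{ik}^2-p(\sum'u_{ik}/R_i)^2/\sum'R_i^{-2}}{(1+\|\hat\theta\|)^2}
\ge n-O_p(\sqrt{n\log p}),
\]
uniformly in $k$, by Bernstein's inequality. Thus $M\ge\{2^{-1/2}+o_p(1)\}\log p$, and $T_{SM}\to\infty$ in probability. \hfill$\Box$

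\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. {\it Ann. Probab.} 17, 9--25.
\item Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. {\it Ann. Math. Statist.} 31, 1015--1027.
\item Cai, T. T. and Jiang, T. (2012). Phase transition in limiting distributions of coherence of high-dimensional random matrices. {\it J. Multivariate Anal.} 107, 24--39.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. {\it Probab. Theory Related Fields} 162, 47--70.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. {\it Probab. Theory Related Fields} 75, 261--277.
\item Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.
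\item Feng, L. and Liu, B. (2017). High-dimensional rank tests for sphericity. {\it J. Multivariate Anal.} 155, 217--233.
\item Heiny, J. and Kleemann, C. (2023). Asymptotic independence of point process and Frobenius norm of a large sample covariance matrix. arXiv:2302.13914.
\item Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. {\it Ann. Appl. Probab.} 14, 865--880.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\it Ann. Statist.} 28, 1302--1338.
\item Li, D. and Xue, L. (2015). Joint limiting laws for high-dimensional independence tests. arXiv:1512.08819.
\item Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. {\it J. Amer. Statist. Assoc.} 115, 393--402.
\item Marton, K. (1986). A simple proof of the blowing-up lemma. {\it IEEE Trans. Inform. Theory} 32, 445--446.
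\item Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. {\it Lecture Notes in Math.} 1807, 169--187.
\item Paindaveine, D. and Verdebout, T. (2016). On high-dimensional sign tests. {\it Bernoulli} 22, 1745--1769.
\item Shi, H. (2026). A note on the finite-exceedance dependence principle for sum--maximum asymptotic independence. arXiv:2611.03351.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. {\it Geom. Funct. Anal.} 6, 587--600.
\item Zhao, P., Yang, W., Feng, L. and Wang, Z. (2024). Adaptive sphericity tests for high dimensional data. arXiv:2410.24094.
\item Zou, C., Peng, L., Feng, L. and Wang, Z. (2014). Multivariate sign-based high-dimensional tests for sphericity. {\it Biometrika} 101, 229--236.
\end{description}}

\end{document}
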